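\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs,algorithm,algpseudocode,float}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\wt}{\operatorname{wt}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Optimal Local Query Complexity for Log-Concave Sampling\\ with Ridge Clauses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Liu, Wang, and Ji recently gave a quantum algorithm that samples a strongly log-concave density on $\R^d$ with $\widetilde O(\Delta\sqrt\kappa\,d)$ local queries, where $\kappa$ is the condition number and each coordinate occurs in at most $\Delta$ clauses. They asked whether this dependence on $d$, $\kappa$, and $\Delta$ is intrinsic. We settle the question for potentials made of a convex quadratic and convex ridge clauses $\phi_a(\ip{v_a}{x})$. This class contains their three applications: Gaussian Markov random fields, latent Gaussian models, and generalized linear models. The local query complexity is $\widetilde\Theta(\Delta d)$ for both classical and quantum algorithms, and it depends only polylogarithmically on $\kappa$ and on the accuracy. In particular, these models admit no polynomial quantum query speedup from a cold start.

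The classical sampler does not need sparsity. It handles any known convex function plus $n$ unknown convex ridge functions with $\widetilde O(n)$ scalar queries; computation between queries is unrestricted. Its analysis rests on a new transport--entropy inequality for convex hinges, which assumes no lower bound on curvature.
\end{abstract}

\section{Introduction}
Many tasks in Bayesian statistics and machine learning require a sample from a density $\pi\propto e^{-f}$ on $\R^d$ with $f$ convex. We assume that $f$ is $L$-smooth and $\lambda$-strongly convex, and put $\kappa=L/\lambda$.

Liu, Wang, and Ji \cite{LWJ26} proposed to measure the cost of this task in \emph{local queries}. The potential is presented as a sum of clauses, $f(x)=\sum_a\psi_a(x_{S_a})$, and a query returns the value or gradient of one clause. If every coordinate lies in at most $\Delta$ of the sets $S_a$, the Gibbs sampler needs $\widetilde O(\Delta\kappa d)$ local queries \cite{ALZ24}, and its quantum version needs $\widetilde O(\Delta\sqrt\kappa\,d)$ \cite{LWJ26}.\footnote{The notation $\widetilde O$ hides powers of the logarithm of the dimension, the number of clauses, $\kappa$, $1/\varepsilon$, and the initial distance to the minimizer.}

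The speedup lies entirely in the condition number, and there are reasons to doubt that any power of $\kappa$ is needed. In one dimension, $O(\log\log\kappa)$ queries suffice \cite{CGL22}. A sum of low-dimensional convex functions can be \emph{minimized} with a nearly linear number of clause queries, whatever its conditioning \cite{DJL22}. Sampling in total variation (TV) distance is more delicate, because the errors of all clauses add up. Approximating each of $n$ scalar convex functions to within $\varepsilon/n$ can take about $\sqrt{n/\varepsilon}$ queries per function. Samplers that use full gradients have improved greatly \cite{CCRZ26,OAI26b}, but for unstructured potentials polylogarithmically many gradients are not enough, even at constant $\kappa$ \cite{ZS26}. This leads to our question.

\begin{center}
\textit{Can a classical sampler get by with polylogarithmically many queries per clause?}
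\end{center}

We show that it can, for the type of clause that statistical models usually have.

\begin{definition}[Ridge decomposition]
A ridge decomposition of $f$ is a representation
\begin{equation}\label{eq:f}
f(x)=g(x)+\sum_{a=1}^n\phi_a(\ip{v_a}{x}),
\end{equation}
where the convex function $g$ and the unit vectors $v_a$ are known, and the convex functions $\phi_a:\R\to\R$ are unknown. A query $(a,y)$ returns $\phi_a(y)$ and $\phi_a'(y)$.
\end{definition}

Nothing further is assumed about $\phi_a$. It may have flat pieces, steep walls, or curvature spread irregularly over many scales.

\subsection{Our results}

\begin{theorem}\label{thm:main}
Let $f$ be $L$-smooth and $\lambda$-strongly convex, with a ridge decomposition. Suppose that a point within distance $\rho/\sqrt\lambda$ of the minimizer is given. For every $\varepsilon\in(0,1/2)$, a classical algorithm outputs a sample whose law is $\varepsilon$-close to $\pi$ in TV distance, using
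\[
O\!\left(n\log^{10}\frac{nd\kappa(1+\rho)}{\varepsilon}\right)
\]
queries on every execution.
\end{theorem}

Call a local decomposition \emph{quadratic--ridge} if each clause is labeled as either a quadratic polynomial or a convex function of one linear form, and the quadratic clauses have a convex sum. The coefficients, the linear forms, and the scalar functions are all unknown. The sizes $|S_a|$ are unrestricted.

\begin{theorem}\label{thm:local}
There is a constant $\kappa_0$ such that the following holds for $\kappa\ge\kappa_0$, $d\ge100$, and $\varepsilon\le1/3$. For quadratic--ridge decompositions with occurrence number $\Delta$ and known minimizer, the classical and the quantum local query complexities of sampling to TV error $\varepsilon$ are both $\widetilde\Theta(\Delta d)$.
\end{theorem}

\begin{table}[ht]
\centering\small
\caption{Local queries from a cold start, for quadratic--ridge decompositions with $\Delta=O(1)$. The four earlier algorithms also apply to arbitrary clauses. A global query is charged $\Theta(d)$.}
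\medskip
\begin{tabular}{@{}lll@{}}
\toprule
Method & Model & Local queries\\
\midrule
Gibbs sampler \cite{ALZ24} & classical & $\widetilde O(\kappa d)$\\
Subpolynomial gradient sampler \cite{OAI26b} & classical & $d^{1+o(1)}$ for $\kappa\le2$, $\varepsilon=1/10$\\
Quantum MALA \cite{CLL22} & quantum & $\widetilde O(\sqrt\kappa\,d^2)$\\
Quantum Gibbs sampler \cite{LWJ26} & quantum & $\widetilde O(\sqrt\kappa\,d)$\\
\midrule
\textbf{This work, upper bound} & classical & $\widetilde O(d)$\\
\textbf{This work, lower bound} & quantum & $\Omega(d)$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Applications.}
Theorem~\ref{thm:local} covers the three model classes discussed in \cite{LWJ26}. A Gaussian Markov random field has only quadratic clauses; this case is elementary, since such clauses can be read off exactly. A finite-element latent Gaussian model has a quadratic prior, and each log-concave observation of the field at a point adds a ridge clause. Here $\kappa$ grows polynomially as the mesh is refined, while our cost per clause stays polylogarithmic. A generalized linear model with convex losses and a separable convex regularizer consists of ridge clauses. By Theorem~\ref{thm:main}, its posterior can be sampled with polylogarithmically many evaluations of each loss and regularizer, even when the design is dense.

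\subsection{Techniques}
The algorithm is a data-augmentation scheme \cite{TW87} with Poisson auxiliary variables, a device used for minibatching in \cite{ZD19}. We interpolate each $\phi_a$ on a grid of polylogarithmic size. On each cell, the interpolation error is an average of tent functions, and a random tent can be located by binary search on $\phi_a'$. Given a suitable Poisson collection of tents, the conditional law of $x$ is completely known. Resampling $x$ from it costs no queries, however ill-conditioned it is.

This step makes progress if the tents reveal little about $x$. We therefore need to show that two distributions at small relative entropy can be coupled so that the nonlinear parts of all clauses nearly agree. Strong convexity gives such a coupling only with a loss of $\kappa$. The curvature of $\phi_a$ cannot be used pointwise, since it may vanish on most of the range.

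Our main technical result, Theorem~\ref{thm:transport}, gives the coupling with a polylogarithmic loss. It applies to convex monotone summands of the potential, which we call hinges, provided that each vanishes with constant probability. The proof starts from the observation that the hinge values, after Gaussian noise is added and an upper truncation is imposed, have a log-concave joint law. We bound its covariance by combining Bochner's formula with a Poincar\'e inequality for derivatives, a technique used in \cite{CFM04,BK20}. We then prove that its linear functionals are subgaussian, by following a straight line in the space of means. A recent theorem of OpenAI \cite{OAI26a} converts this into a transport inequality.

To split a clause into hinges one needs a typical value of its argument, which is not known at the start. We use the median under the current distribution. The cost of all misplaced medians turns out to be bounded by the current relative entropy. As a result, each round halves the relative entropy, from any starting law.

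\subsection{Discussion}
Our bounds concern queries, which is the measure used in \cite{LWJ26}. As in \cite{OAI26b}, computation between queries is unrestricted. The explicit density from which we resample need not be log-concave, and we do not claim polynomial running time. A quantum advantage in running time is therefore not excluded, and neither is the warm-start advantage of \cite{LWJ26}.

We do not settle the classical complexity for general clauses of bounded arity. A steep wall of a scalar function is a single point and can be found by binary search, whereas in two or more variables it may be curved.

One input, Lemma~\ref{lem:lsi}, comes from a recent preprint, and it is used once. Bizeul's earlier theorem \cite{Biz23} gives the same statement with an extra factor of the square root of the dimension. With that theorem in its place, our proof yields $\widetilde O(n^{3/2})$ queries, still polylogarithmic in $\kappa$ and $1/\varepsilon$.

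\section{Preliminaries}
The letter $C$ denotes universal constants. For convex $U$, the Bregman divergence
$D_U(x',x)=U(x')-U(x)-\ip{\nabla U(x)}{x'-x}$
is defined for almost every $x$. It is nonnegative and additive in $U$. We use three known results.

\begin{lemma}[{\cite{BL00}; see \cite[Proposition 1]{CE17}}]\label{lem:breg}
Let $\mu\propto e^{-U}$ on a closed convex set, with $U$ convex and locally Lipschitz there. If $\KL(\nu\|\mu)<\infty$, then some coupling of $X'\sim\nu$ and $X\sim\mu$ satisfies $\E D_U(X',X)\le\KL(\nu\|\mu)$.
\end{lemma}
The cited statement is for the whole space. Its proof by the Brenier map also applies on a convex set, where the boundary term in the integration by parts has the favorable sign.

\begin{lemma}[\cite{Kla23}]\label{lem:kls}
An isotropic log-concave measure on $\R^M$, $M\ge2$, satisfies $\Var F\le C\log M\;\E\|\nabla F\|^2$.
\end{lemma}

\begin{lemma}[{\cite[main theorem and its corollary]{OAI26a}}]\label{lem:lsi}
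Let $\theta\sim\mu$ have a log-concave density, and suppose that $\log\E e^{\ip{\xi}{\theta-\E\theta}}\le A\|\xi\|^2$ for all $\xi$. Then $W_2(\nu,\mu)^2\le CA\,\KL(\nu\|\mu)$ for every $\nu$ with finite second moment.
\end{lemma}

A real log-concave variable $Y$ with standard deviation $\sigma$ has density at most $1/\sigma$ \cite[Lemma 5.5]{LV07}. Consequently, for every $t\in\R$ and every event $A$ of probability at least $1/50$,
\begin{equation}\label{eq:smallball}
\E|Y-t|\le C\,\E\bigl[|Y-t|\one_A\bigr].
\end{equation}
Indeed, $\Pr(|Y-t|\le\E|Y-t|/4400)\le1/100$. This follows from the density bound if $\E|Y-t|\le22\sigma$, and from Chebyshev's inequality otherwise.

\section{Classical sampler for ridge clauses}
Section~\ref{sec:hinge} states the transport inequality, and Section~\ref{sec:step} builds the sampler on it. Pseudocode is in Appendix~\ref{app:alg}, and proofs are in Appendix~\ref{app:proofs}.

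\subsection{Transport inequality for hinges}\label{sec:hinge}

\begin{definition}[Hinge system]
A \emph{hinge} is a function $\Phi(x)=\varphi(\ip vx)$, where $v$ is a unit vector and $\varphi:\R\to[0,\infty)$ is convex and nondecreasing. A probability measure $\mu$ and hinges $\Phi_1,\dots,\Phi_N$ form a \emph{$p$-hinge system} if
\[
\mu\propto\exp\Bigl(-V_0-\sum_j\Phi_j\Bigr)\one_\Omega
\qquad\text{and}\qquad
\mu(\Phi_j=0)\ge p\quad\text{for all }j,
\]
for some convex body $\Omega\subset\R^d$ and some convex $V_0:\R^d\to\R$.
\end{definition}

Large values of the hinges are controlled by a simple argument.

\begin{lemma}[Tails]\label{lem:tails}
In a $\frac1{10}$-hinge system, let $b$ be a positive integer. Then $\mu(\Phi_j\ge b)\le e^{-b/10}$, and for every $\nu$,
\[
\E_\nu\sum_j\Phi_j\one\{\Phi_j\ge b\}\le20\KL(\nu\|\mu)+CNe^{-b/20}.
\]
\end{lemma}

The next theorem controls their fluctuations. It places no condition on the directions of the hinges or on $V_0$.

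\begin{theorem}[Transport inequality]\label{thm:transport}
Consider a $\frac1{10}$-hinge system. Let $Q\ge10$ bound $d$, $N$, $\sup_\Omega\|x\|$, and the Lipschitz constants of the hinges. Then for every $\nu$,
\[
\inf\ \E\sum_{j=1}^N\min\bigl\{1,(\Phi_j(X')-\Phi_j(X))^2\bigr\}
\le C\log^4Q\cdot\KL(\nu\|\mu)+\frac CQ,
\]
where the infimum is over couplings of $X'\sim\nu$ and $X\sim\mu$.
\end{theorem}

\subsection{Poisson resampling around medians}\label{sec:step}
Translate and rescale so that the given point is $0$, $\lambda=1$, and $L=\kappa$. Every summand in \eqref{eq:f} is convex, so each $\phi_a'$ is $\kappa$-Lipschitz. For a large universal constant $C_*$, put
\[
P=C_*nd\kappa(1+\rho)/\varepsilon,\qquad \ell=\log P,\qquad \zeta=P^{-6},\qquad b=\lceil200\ell\rceil .
\]
Let $\Omega$ be the ball of radius $P$ about $0$. Since $\E_\pi\|X-x^\star\|^2\le d$ for the minimizer $x^\star$, restricting $\pi$ to $\Omega$ changes it by at most $\varepsilon/4$ in TV distance. From now on $\pi$ denotes this restriction, and we write $y_a=\ip{v_a}x\in[-P,P]$.

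\paragraph{Grids.}
Fix a clause $\phi$ and a center $c\in[-P,P]$. We describe the right side $[c,P]$; the left side is treated by reflection. For an interval $I=[s,t]$ and a point $\tau\ge c$, define
\[
\omega(I)=\phi'(t)-\phi'(s),\qquad \wt(I)=\omega(I)\,|I|,\qquad
H(\tau)=D_\phi(c,\tau)=\int_c^\tau(z-c)\,d\phi'(z).
\]
Call $I$ \emph{light} if $\wt(I)\le1$, and \emph{heavy} otherwise.

\begin{lemma}[Grid]\label{lem:grid}
With $O(\ell^3)$ queries one can divide $[c,P]$ into $O(\ell^2)$ cells and mark some of the grid points, including $c$ and $P$, as \emph{anchors}, so that the following hold.
\begin{enumerate}
\item[(a)] Consecutive anchors $\tau<\tau'$ satisfy $H(\tau')\le4H(\tau)+\zeta$.
\item[(b)] A cell $I$ to the left of an anchor $\tau$ satisfies $\wt(I)\le H(\tau)/20+\zeta$.
\item[(c)] A cell $I=[s,t]$ to the right of an anchor $\tau$ satisfies $\omega(I)\le3(\phi'(s)-\phi'(\tau))+\zeta$.
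\item[(d)] If the cell in (c) is heavy, then $D_\phi(s,\tau)\ge b$ and $\wt(I)\le10D_\phi(s,\tau)$.
\end{enumerate}
\end{lemma}

Given centers $c_1,\dots,c_n$, build these grids on both sides of every clause. Let $\bar\phi_a$ be the piecewise linear interpolant of $\phi_a$. Let $\widetilde\phi_a$ equal $\bar\phi_a$ on the heavy cells and $\phi_a$ elsewhere. Then $\widetilde\phi_a$ is convex and $\widetilde\phi_a\ge\phi_a$. Define
\[
\widetilde\pi\propto\exp\Bigl(-g(x)-\sum_a\widetilde\phi_a(y_a)\Bigr)\one_\Omega .
\]

\paragraph{Tents.}
Let $I=[s,t]$ be a cell of clause $a$, and let $u\in[0,1]$. Let $z=z(a,I,u)$ be the least point of $I$ with $\phi_a'(z)=\phi_a'(s)+u\,\omega(I)$. Put
\[
h_{a,I,u}(y)=\omega(I)\,\frac{(\min\{y,z\}-s)(t-\max\{y,z\})}{t-s}\,\one\{y\in I\}.
\]
This function is $\omega(I)$-Lipschitz and takes values in $[0,\wt(I)/4]$. On $I$ we have
\begin{equation}\label{eq:chord}
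\bar\phi_a-\phi_a=\int_0^1h_{a,I,u}\,du,
\end{equation}
because both sides vanish at $s$ and $t$ and have second derivative $-\phi_a''$.

\paragraph{The resampling step.}
Let $m=\lceil C_{**}\ell^4\rceil$ for a large universal constant $C_{**}$. Given $x$, draw a Poisson process $\Xi$ on the triples $(a,I,u)$ with $I$ light, with intensity $(m+h_{a,I,u}(y_a))\,du$. Denote its law by $\mathsf K_x$. Then replace $x$ by a draw from the density on $\Omega$ proportional to
\begin{equation}\label{eq:post}
\exp\Bigl(-g(x)-\sum_a\bar\phi_a(y_a)\Bigr)\prod_{(a,I,u)\in\Xi}\Bigl(1+\frac{h_{a,I,u}(y_a)}m\Bigr).
\end{equation}
This density is determined by the grid values and the finitely many points $z(a,I,u)$.

Relative to the Poisson process of rate $m$, the law $\mathsf K_x$ has density
$\exp(-\sum_{a,\,I\text{ light}}\int_0^1h_{a,I,u}(y_a)\,du)\prod_\Xi(1+h_{a,I,u}(y_a)/m)$.
By \eqref{eq:chord}, the density \eqref{eq:post} is therefore exactly the posterior of $x$ given $\Xi$ under the prior $\widetilde\pi$.

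Say that the centers are \emph{balanced} for $\nu$ if $\nu(y_a\le c_a)\ge0.4$ and $\nu(y_a\ge c_a)\ge0.4$ for every $a$.

\begin{proposition}[One step]\label{prop:step}
Let $\KL(\nu\|\pi)<\infty$, and let the centers be balanced for $\nu$. If $\nu'$ is the law obtained from $\nu$ by one resampling step, then
\[
\KL(\nu'\|\pi)\le\tfrac12\KL(\nu\|\pi)+CP^{-4}.
\]
\end{proposition}

The full sampler starts from the uniform law on $\Omega$ and makes $O(\ell)$ such steps. It carries several independent particles, and in each round it uses up a batch of them to find balanced centers.

\appendix
\section{Omitted Algorithm Details}\label{app:alg}

\begin{algorithm}[H]
\caption{$\textsc{RidgeSample}$}\label{alg:main}
\begin{algorithmic}[1]
\State Set $T=\lceil12\ell\rceil$. Draw $T$ batches of $\lceil200\ell\rceil$ particles and one output particle, independently and uniformly from $\Omega$.
\For{$i=1,\dots,T$}
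\State For each $a$, let $c_a$ be a median of $y_a$ over batch $i$. Discard batch $i$.
\State Build the grids of Lemma~\ref{lem:grid} on both sides of every $c_a$.
\For{each remaining particle $x$, independently}
\State For each clause $a$ and light cell $I$, draw candidates $u\in[0,1]$ at Poisson rate $m+1$.
\State If some cell has more than $4m$ candidates, stop and output $0$.
\State For each candidate, locate $z(a,I,u)$ to within $P^{-20}$ by bisection.
\State Put the candidate into $\Xi$ with probability $(m+h_{a,I,u}(y_a))/(m+1)$.
\State Replace $x$ by a draw from \eqref{eq:post}.
\EndFor
\EndFor
\State Return the output particle.
\end{algorithmic}
\end{algorithm}

\section{Proof details}\label{app:proofs}
We first prove the results on hinges, then analyze the sampler, and finally prove the lower bound.

\subsection{Tails of hinges}

\begin{proof}[Proof of Lemma~\ref{lem:tails}]
For a vector $k$ of nonnegative integers, let $A_k=\{\Phi_j\ge k_j\text{ for all }j\}$. If $\mu(A_k)>0$, apply Lemma~\ref{lem:breg} to $\mu$ and $\mu(\cdot\mid A_k)$. Almost everywhere on $\{\Phi_j(X)=0\}$ the gradient of $\Phi_j$ vanishes, so $D_{\Phi_j}(X',X)=\Phi_j(X')\ge k_j$ there. Hence $\mu(A_k)\le\exp(-\sum_jk_j/10)$. This gives the first claim.

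Let $F=\sum_j\Phi_j\one\{\Phi_j\ge b\}$. Summing over the values of $k_j=\lfloor\Phi_j\rfloor\one\{\Phi_j\ge b\}$ gives
\[
\E_\mu e^{F/20}\le\Bigl(1+\sum_{k\ge b}e^{(k+1)/20-k/10}\Bigr)^N\le\exp(CNe^{-b/20}).
\]
Now use $\E_\nu F/20\le\KL(\nu\|\mu)+\log\E_\mu e^{F/20}$.
\end{proof}

\subsection{Two consequences of Bochner's formula}
Part (i) below is the Brascamp--Lieb inequality. Part (ii) is where Lemma~\ref{lem:kls} enters. Hessians of convex functions are understood almost everywhere, and $\|w\|_\Sigma^2=\ip{\Sigma w}w$.

\begin{lemma}\label{lem:bochner}
Let $\Gamma\propto e^{-U}$ be log-concave on an open convex subset of $\R^M$, $M\ge2$, with covariance $\Sigma$. Let $Z$ be a bounded vector field and $a\ge0$ a bounded function. Suppose that, almost everywhere, $\ip Zw^2\le a\ip{\nabla^2U\,w}w$ for all $w$.
\begin{enumerate}
\item[(i)] If $Z=\nabla G$ for a Lipschitz function $G$, then $\Var G\le\E a$.
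\item[(ii)] In general, $\|\E Z\|_\Sigma^2\le2\E a+C\log M\cdot\tr(\Sigma\Cov Z)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The hypothesis says that $2\ip Zw\le a+\ip{\nabla^2U\,w}w$ for all $w$. This is linear in $(Z,a,U)$, and the singular part of the Hessian is nonnegative, so the hypothesis survives mollification. By mollifying and exhausting the domain from inside, we may assume that the domain is a smooth convex body and all data are smooth on its closure.

For smooth $F$ of mean zero, solve $-\operatorname{div}\nabla q+\ip{\nabla U}{\nabla q}=F$ with Neumann boundary conditions. Then $\E[FG]=\E\ip{\nabla q}{\nabla G}$ for all smooth $G$. The Bochner--Reilly formula on a convex domain \cite{KM17} gives
\[
\E\|\nabla^2q\|_{\rm HS}^2+\E\ip{\nabla^2U\,\nabla q}{\nabla q}\le\E F^2 .
\]
By the hypothesis and Cauchy--Schwarz, $(\E\ip Z{\nabla q})^2\le\E a\cdot\E F^2$. Taking $F=G-\E G$ proves (i).

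Statement (ii) is invariant under affine changes of coordinates, with $Z$ transforming like a gradient. So assume that $\Gamma$ is isotropic. Let $e$ be a unit vector with $\ip e{\E Z}=\|\E Z\|$, and take $F(x)=\ip ex$. Then $\E\nabla q=e$. Lemma~\ref{lem:kls}, applied to each $\partial_iq$, gives $\E\|\nabla q-e\|^2\le C\log M$. Therefore
\[
\|\E Z\|=\E\ip Z{\nabla q}-\E\ip{Z-\E Z}{\nabla q-e}\le\sqrt{\E a}+\sqrt{C\log M\cdot\tr\Cov Z}.\qedhere
\]
\end{proof}

\subsection{Proof of the transport inequality}
In this subsection only, $\ell=\log Q$ and $b=\lceil200\ell\rceil$. Write $\Phi_j(x)=\varphi_j(y_j)$ with $y_j=\ip{v_j}x$. Most of the work is in the bounded case.

\begin{proposition}\label{prop:bounded}
Consider a $\frac1{20}$-hinge system with $Q$ as in Theorem~\ref{thm:transport}, and suppose that $\Phi_j\le b$ on $\Omega$ for all $j$. Then
\[
\inf\ \E\sum_j(\Phi_j(X')-\Phi_j(X))^2\le C\ell^4\KL(\nu\|\mu)+CQ^{-2}.
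\]
\end{proposition}

\subsubsection{A log-concave lift}
Replace $\varphi_j(y)$ by its average over $[y-\delta,y]$. This lowers $\varphi_j$, keeps it a hinge profile, and converges uniformly as $\delta\to0$. So it is enough to treat $\frac1{21}$-hinge systems in which every $\varphi_j'$ is Lipschitz.

We split each hinge according to its slope. Let $\beta$ range over the $r=O(\ell)$ numbers $2^iQ^{-4}\le Q$, $i\ge0$. For $\alpha=(j,\beta)$ define the following functions of $y_j$:
\[
\Psi_\alpha=\int_{-\infty}^{y_j}\min\{(\varphi_j'(z)-\beta)_+,\beta\}\,dz,
\qquad
\chi_\alpha=\bigl(1-\varphi_j'(y_j)/\beta\bigr)_+ .
\]
Each $\Psi_\alpha$ is convex and $\beta$-Lipschitz, with values in $[0,b]$ on $\Omega$. The remainder $\Phi_j-\sum_\beta\Psi_{(j,\beta)}$ is convex and $Q^{-4}$-Lipschitz. The function $\chi_\alpha$ is monotone with values in $[0,1]$, and
\begin{equation}\label{eq:chi}
\beta|\chi_\alpha'|\le\varphi_j'',\qquad \Psi_\alpha'=0\ \text{ wherever }\chi_\alpha>0 .
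\end{equation}

Put $B=4b$. Take $X\sim\mu$, and let $\theta_\alpha=\Psi_\alpha(X)+\eta_\alpha$, where the $\eta_\alpha$ are independent $N(0,B)$ variables. Let $\Pi$ be the law of $(X,\theta)$ conditioned on $\max_\alpha\theta_\alpha\le B/2$. Given any value of $X$, this event fails with probability at most $Nre^{-B/32}\le Q^{-6}$. In particular, $\Pi(\Phi_j=0)\ge1/30$.

The support of $\Pi$ is convex, and its potential is
\[
U(x,\theta)=V_0(x)+\sum_j\Phi_j(x)+\frac{\|\eta\|^2}{2B},\qquad \eta=\theta-\Psi(x).
\]
Direct expansion between $(x',\theta')$ and $(x,\theta)$ gives
\begin{equation}\label{eq:DU}
D_U=D_{V_0}+\sum_jD_{\Phi_j}-\sum_\alpha\frac{\eta_\alpha}BD_{\Psi_\alpha}+\frac{\|\eta'-\eta\|^2}{2B}
\ \ge\ \frac12\sum_jD_{\Phi_j}+\frac{\|\eta'-\eta\|^2}{2B},
\end{equation}
because $\eta_\alpha\le B/2$ and $\sum_\beta D_{\Psi_{(j,\beta)}}\le D_{\Phi_j}$. Thus $\Pi$ is log-concave. Likewise, for a vector $w=(w_x,(w_\alpha))$ and $w_j=\ip{v_j}{w_x}$,
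\begin{equation}\label{eq:hess}
\ip{\nabla^2U\,w}w\ge\frac12\sum_j\varphi_j''w_j^2+\frac1B\sum_{\alpha=(j,\beta)}(w_\alpha-\Psi_\alpha'w_j)^2 .
\end{equation}
Both inequalities remain true for every tilt $\Pi_\xi\propto e^{\ip\xi\theta}\Pi$.

\subsubsection{Covariance of the lift}

\begin{lemma}\label{lem:cov}
Under any tilt $\Pi_\xi$, let $p_\alpha=\E\chi_\alpha$. Then $\Var\bigl(\sum_\alpha k_\alpha p_\alpha\theta_\alpha\bigr)\le C\ell^3\|k\|^2$ for every vector $k$.
\end{lemma}

\begin{proof}
Let $\sigma_j$ be the standard deviation of $y_j$. We first bound the covariance of the vector $\chi$. Let $G=\sum_\alpha k_\alpha\chi_\alpha$. By Cauchy--Schwarz, \eqref{eq:chi}, and \eqref{eq:hess},
\[
\ip{\nabla G}w^2\le\Bigl(\sum_\alpha\frac{k_\alpha^2|\chi_\alpha'|}\beta\Bigr)\Bigl(\sum_\alpha\beta|\chi_\alpha'|w_j^2\Bigr)
\le2r\Bigl(\sum_\alpha\frac{k_\alpha^2|\chi_\alpha'|}\beta\Bigr)\ip{\nabla^2U\,w}w .
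\]
The variable $y_j$ is log-concave and $\chi_\alpha$ has total variation at most $1$, so $\E|\chi_\alpha'|\le1/\sigma_j$. Lemma~\ref{lem:bochner}(i) yields
\begin{equation}\label{eq:covchi}
\Cov\chi\preceq\operatorname{diag}\bigl(2r/(\beta\sigma_j)\bigr)_\alpha .
\end{equation}

Given $x$, the $\theta_\alpha$ are independent, with laws $N(\Psi_\alpha+B\xi_\alpha,B)$ truncated at $B/2$. Their variances are at most $B$. The conditional mean $M_\alpha=\E[\theta_\alpha\mid x]$ is a $1$-Lipschitz function of $\Psi_\alpha$, since its derivative is the conditional variance divided by $B$. Hence
\begin{equation}\label{eq:covtheta}
\Cov\theta\preceq BI+\Cov M,\qquad \Var M_\alpha\le\min\{b,\beta\sigma_j\}^2\le b\beta\sigma_j .
\end{equation}

Now let $Z$ be the vector field with $x$-component $0$ and $\theta_\alpha$-component $k_\alpha\chi_\alpha$. By \eqref{eq:chi} and \eqref{eq:hess},
\[
\ip Zw^2\le\|k\|^2\sum_{\alpha:\chi_\alpha>0}w_\alpha^2\le B\|k\|^2\ip{\nabla^2U\,w}w .
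\]
Let $\Sigma$ be the covariance of $\Pi_\xi$. By \eqref{eq:covchi} and \eqref{eq:covtheta},
\[
\tr(\Sigma\Cov Z)\le B\sum_\alpha k_\alpha^2\Var\chi_\alpha+\sum_\alpha k_\alpha^2\,\frac{2r}{\beta\sigma_j}\Var M_\alpha\le(B+2rb)\|k\|^2 .
\]
The scales $\beta\sigma_j$ have canceled. Since $\|\E Z\|_\Sigma^2$ is the variance in the statement, Lemma~\ref{lem:bochner}(ii) finishes the proof.
\end{proof}

\subsubsection{Subgaussianity of the lift}
A tilt may make some $p_\alpha$ small, and Lemma~\ref{lem:cov} says little about those coordinates. We charge them to the relative entropy of the tilt.

\begin{lemma}\label{lem:subg}
With $\bar\theta=\E_\Pi\theta$, we have $\log\E_\Pi e^{\ip\xi{\theta-\bar\theta}}\le C\ell^3\|\xi\|^2$ for all $\xi$.
\end{lemma}

\begin{proof}
Let $z=\E_{\Pi_\xi}\theta-\bar\theta$ and $K=\KL(\Pi_\xi\|\Pi)$. The left side equals $\ip\xi z-K$. It therefore suffices to prove $\|z\|^2\le C\ell^3K$.

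The Laplace transform of $\theta$ is finite everywhere, so the map from tilts to means is a diffeomorphism onto an open convex set. For $s\in[0,1]$, let $\xi(s)$ be the tilt with mean $\bar\theta+sz$, let $\Sigma_s$ be the covariance of $\theta$ under it, and let $J(s)=\KL(\Pi_{\xi(s)}\|\Pi)$. Then
\[
J(0)=J'(0)=0,\qquad J(1)=K,\qquad J'(s)=\ip{\xi(s)}z,\qquad J''(s)=\ip{\Sigma_s^{-1}z}z .
\]
By convexity, $J'(1/2)\le2K$. So we can fix $s\in[1/4,1/2]$ with $J''(s)\le8K$. The measure $\Pi'=\Pi_{\xi(s)}$ satisfies
\begin{equation}\label{eq:jeff}
\KL(\Pi'\|\Pi)+\KL(\Pi\|\Pi')=sJ'(s)\le K .
\end{equation}

Let $\mathcal T=\{\alpha:\E_{\Pi'}\chi_\alpha\ge1/200\}$. By Lemma~\ref{lem:cov}, the principal submatrix of $\Sigma_s$ indexed by $\mathcal T$ has norm at most $C\ell^3$. Writing $z_{\mathcal T}$ for $z$ with its other coordinates set to zero, we have $\|z_{\mathcal T}\|^4=\ip{z_{\mathcal T}}z^2\le\|z_{\mathcal T}\|_{\Sigma_s}^2J''(s)$. Thus $\|z_{\mathcal T}\|^2\le C\ell^3K$.

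Now fix $\alpha=(j,\beta)\notin\mathcal T$. Take any coupling of $\Pi$ and $\Pi'$, and let $Y$ and $Y'$ be the respective values of $y_j$. By Markov's inequality, $\varphi_j'(Y')\ge\beta/2$ with probability at least $0.99$. So the event
\[
A=\{\varphi_j(Y)=0,\ \varphi_j'(Y')\ge\beta/2\}
\]
has probability at least $1/30-1/100>1/50$. Choose $t$ with $\varphi_j'(t)=\beta/4$. On $A$ we have $Y<t<Y'$, and
\[
D_{\varphi_j}(Y',Y)=\varphi_j(Y')\ge\tfrac\beta4|Y'-t|,\qquad
D_{\varphi_j}(Y,Y')=\int_Y^{Y'}\!\bigl(\varphi_j'(Y')-\varphi_j'\bigr)\ge\tfrac\beta4|Y-t| .
\]
Moreover, $\Psi_\alpha\le\beta|y_j-t|$ everywhere. Both $Y$ and $Y'$ are log-concave, so \eqref{eq:smallball} gives
\[
\E_{\Pi'}\Psi_\alpha\le C\,\E D_{\varphi_j}(Y',Y),\qquad
\E_\Pi\Psi_\alpha\le C\,\E D_{\varphi_j}(Y,Y').
\]
Sum these over $\alpha\notin\mathcal T$, using the coupling of Lemma~\ref{lem:breg} for $\KL(\Pi'\|\Pi)$ in the first and the one for $\KL(\Pi\|\Pi')$ in the second. By \eqref{eq:DU} and \eqref{eq:jeff},
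\[
\sum_{\alpha\notin\mathcal T}\bigl(\E_{\Pi'}\Psi_\alpha+\E_\Pi\Psi_\alpha\bigr)\le CrK,
\qquad
\|\E_{\Pi'}\eta-\E_\Pi\eta\|^2\le2BK .
\]
Since $sz=(\E_{\Pi'}-\E_\Pi)(\Psi+\eta)$ and $0\le\Psi_\alpha\le b$, we get $\sum_{\alpha\notin\mathcal T}z_\alpha^2\le C(br+B)K$.
\end{proof}

\subsubsection{Constructing the coupling}

\begin{proof}[Proof of Proposition~\ref{prop:bounded}]
Let $\mathcal W$ be the quadratic Wasserstein distance for the pseudometric $\|\Psi(x)-\Psi(x')\|$. Let $\Pi_X$ be the $x$-marginal of $\Pi$, and lift $\nu$ to $\mathcal N=\nu(dx)\,\Pi(d\theta\mid x)$. Then
\[
K':=\KL(\mathcal N\|\Pi)=\KL(\nu\|\Pi_X)\le\KL(\nu\|\mu)+2Q^{-6}.
\]
The $\theta$-marginal of $\Pi$ is log-concave. By Lemmas~\ref{lem:subg} and~\ref{lem:lsi}, we can couple $\theta\sim\Pi$ and $\theta'\sim\mathcal N$ with $\E\|\theta'-\theta\|^2\le C\ell^3K'$.

Write $\Pi^\theta$ and $\mathcal N^\theta$ for the conditional laws of $x$. Lemma~\ref{lem:breg} and \eqref{eq:DU}, at fixed $\theta$, give
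\begin{equation}\label{eq:fiber}
\mathcal W(\gamma,\Pi^\theta)^2\le2B\,\KL(\gamma\|\Pi^\theta)\qquad\text{for every }\gamma .
\end{equation}
By the chain rule for relative entropy, $\E\,\mathcal W(\mathcal N^{\theta'},\Pi^{\theta'})^2\le2BK'$. Next, $\Pi^{\theta'}$ is the tilt of $\Pi^\theta$ by $e^{\ip{\theta'-\theta}\Psi/B}$. Bounding one relative entropy by the sum of the two gives
\[
\KL(\Pi^{\theta'}\|\Pi^\theta)\le\tfrac1B\ip{\theta'-\theta}{\E_{\Pi^{\theta'}}\Psi-\E_{\Pi^\theta}\Psi}\le\tfrac1B\|\theta'-\theta\|\,\mathcal W(\Pi^{\theta'},\Pi^\theta).
\]
With \eqref{eq:fiber}, this shows $\mathcal W(\Pi^{\theta'},\Pi^\theta)\le2\|\theta'-\theta\|$. Averaging over $(\theta,\theta')$,
\[
\mathcal W(\nu,\Pi_X)^2\le4BK'+8\E\|\theta'-\theta\|^2\le C\ell^3K' .
\]
A maximal coupling gives $\mathcal W(\Pi_X,\mu)^2\le Nrb^2Q^{-6}$. Finally, for $x,x'\in\Omega$,
\[
\sum_j(\Phi_j(x')-\Phi_j(x))^2\le2r\|\Psi(x')-\Psi(x)\|^2+8NQ^{-6}.\qedhere
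\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:transport}]
Let $K=\KL(\nu\|\mu)$ and $S(x)=\{j:\Phi_j(x)>b\}$. Lemma~\ref{lem:tails} gives $b\,\E_\nu|S|\le20K+CQ^{-9}$. Comparing the law of $S$ under $\nu$ with the law proportional to $Q^{-4|S|}$, we see that its Shannon entropy $\mathcal H$ satisfies
\[
\mathcal H\le4\ell\,\E_\nu|S|+NQ^{-4}\le K+CQ^{-3}.
\]

For each set $S$ of positive probability, let $\nu_S$ be $\nu$ conditioned on $S(x)=S$. Let $\mu_S$ be $\mu$ conditioned on the convex body $\{x\in\Omega:\Phi_j(x)\le b\text{ for all }j\notin S\}$. By Lemma~\ref{lem:tails}, $\mu_S$ is within $Q^{-19}$ of $\mu$ in TV distance. It forms a $\frac1{20}$-hinge system with the hinges $j\notin S$, the others being absorbed into $V_0$. Averaging over $S$,
\[
\E\,\KL(\nu_S\|\mu_S)\le\E\,\KL(\nu_S\|\mu)=K+\mathcal H .
\]
Couple $\nu_S$ to $\mu_S$ by Proposition~\ref{prop:bounded}, couple $\mu_S$ to $\mu$ maximally, and mix over $S$. Each hinge in $S$ costs at most $1$. The total cost is at most $C\ell^4(K+\mathcal H)+CQ^{-2}+\E_\nu|S|+NQ^{-19}$, which proves the theorem.
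\end{proof}

\subsection{The grid and one resampling step}
We return to the notation of Section~\ref{sec:step}.

\begin{proof}[Proof of Lemma~\ref{lem:grid}]
Let $F$ be nondecreasing and $P^2$-Lipschitz on $[t_0,P]$, with $F(t_0)=0$. A \emph{ladder} for $F$ is a finite set containing $t_0$ and $P$ whose consecutive points $s<t$ satisfy
\begin{equation}\label{eq:ladder}
F(t)\le4F(s)+\zeta .
\end{equation}
This property persists when points are added. To build a ladder, start at $s=t_0$. If $t=P$ satisfies \eqref{eq:ladder}, stop. Otherwise find by bisection a point $t$ with $2F(s)+\zeta/2\le F(t)\le4F(s)+\zeta$, and continue from $t$. This produces $O(\ell)$ points, each with $O(\ell)$ evaluations of $F$.

Let the anchors be a ladder for $H$. This gives (a). Add the points $c+\zeta(21/20)^i\le P$ for $i\ge0$. For each anchor $\tau$, add ladders on $[\tau,P]$ for $\phi'-\phi'(\tau)$ and for $F_\tau=D_\phi(\cdot,\tau)$. Also add $O(b)$ points, found by bisection, so that $F_\tau$ increases by at most $1/4$ across each cell $[s,t]\subset[\tau,P]$ with $F_\tau(s)<b$. In total there are $O(\ell^2)$ points and $O(\ell^3)$ queries.

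A cell $I=[s,t]$ either lies in $[c,c+\zeta]$ or satisfies $|I|\le(s-c)/20$. In the first case $\wt(I)\le\kappa\zeta^2\le\zeta$. In the second, $\wt(I)\le H(t)/20$. This proves (b). Property (c) is \eqref{eq:ladder} for $\phi'-\phi'(\tau)$. By (c) and convexity,
\[
\wt(I)\le3\bigl(F_\tau(t)-F_\tau(s)\bigr)+2P\zeta .
\]
If $F_\tau(s)<b$, the right side is at most $1$. Otherwise it is at most $10F_\tau(s)$, by \eqref{eq:ladder} for $F_\tau$. This proves (d).
\end{proof}

Index the $2n$ sides of the clauses by $j$. For a left side, reflect the clause, the direction, and the center, so that each side has data $\phi_j,y_j,c_j,H_j$ and extends to the right.

Let $\mu$ be $\pi$ or $\widetilde\pi$, and let $\phi_j^\mu$ be $\phi_j$ or $\widetilde\phi_j$ accordingly. Let $\tau_j^\mu$ be the first anchor $\tau$ of side $j$ with $\mu(y_j\le\tau)\ge1/10$. With $\tau=\tau_j^\mu$, define
\[
\Phi_j^\mu(x)=\bigl[\phi_j^\mu(y_j)-\phi_j(\tau)-\phi_j'(\tau)(y_j-\tau)\bigr]\one\{y_j>\tau\},
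\]
continued linearly for $y_j>P$. These objects are used only in the analysis.

\begin{lemma}[Cost of misplaced centers]\label{lem:anchor}
The measure $\mu$ and the functions $\Phi_j^\mu$ form a $\frac1{10}$-hinge system. If the centers are balanced for $\nu$, then
\[
\sum_jH_j(\tau_j^\mu)\le14\KL(\nu\|\mu)+n\zeta .
\]
\end{lemma}

\begin{proof}
At each grid point $t$, the function $\phi_j^\mu$ equals $\phi_j(t)$ and has $\phi_j'(t)$ as a subgradient. So $\Phi_j^\mu$ is a hinge. Subtracting the two hinges of a clause replaces its two tails by tangent lines, which leaves a convex function on $[-P,P]$. This proves the first claim.

If $\tau_j^\mu=c_j$, then $H_j(\tau_j^\mu)=0$. This is the case for at least one side of each clause. Otherwise let $t$ be the anchor preceding $\tau_j^\mu$, so that $\mu(y_j>t)>0.9$. Take the coupling of Lemma~\ref{lem:breg}, and let $Y'$ and $Y$ be the values of $y_j$ under $\nu$ and $\mu$. With probability at least $0.3$ we have $Y'\le c_j\le t<Y$. On this event,
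\[
D_{\phi_j^\mu}(Y',Y)=\int_{Y'}^Y\bigl((\phi_j^\mu)'(Y)-(\phi_j^\mu)'(z)\bigr)dz
\ge\int_{c_j}^t\bigl(\phi_j'(t)-(\phi_j^\mu)'(z)\bigr)dz=H_j(t).
\]
Hence the numbers $H_j(t)$ sum to at most $\KL(\nu\|\mu)/0.3$. Now apply Lemma~\ref{lem:grid}(a).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:step}]
Write $K=\KL(\nu\|\pi)$.

\emph{Replacing $\pi$ by $\widetilde\pi$.}
Let $R(x)=\sum_a(\widetilde\phi_a-\phi_a)(y_a)\ge0$, so that $\widetilde\pi=e^{-R}\pi/\E_\pi e^{-R}$. A summand vanishes on light cells and is at most $\wt(I)/4$ on a heavy cell $I$. Parts (b) and (d) of Lemma~\ref{lem:grid}, with the anchors $\tau_j^\pi$, give
\[
R\le\frac14\sum_j\Bigl(\frac{H_j(\tau_j^\pi)}{20}+\zeta\Bigr)+\frac52\sum_j\Phi_j^\pi\one\{\Phi_j^\pi\ge b\}.
\]
By Lemmas~\ref{lem:anchor} and~\ref{lem:tails}, $\E_\pi R\le K/4+CP^{-4}$ and $\E_\nu R\le51K+CP^{-4}$. By Jensen's inequality, $-R\le\log(d\widetilde\pi/d\pi)\le\E_\pi R$. It follows that
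\begin{equation}\label{eq:compare}
\KL(\nu\|\widetilde\pi)\le52K+CP^{-4},\qquad
\KL(\nu'\|\pi)\le\KL(\nu'\|\widetilde\pi)+K/4+CP^{-4}.
\end{equation}

\emph{Information carried by the tents.}
The relative entropy between Poisson processes with intensities $\iota'$ and $\iota$ is $\int(\iota'\log(\iota'/\iota)-\iota'+\iota)\le\int(\iota'-\iota)^2/\iota$. Thus
\[
\KL(\mathsf K_{x'}\|\mathsf K_x)\le\frac1m\sum_a\sum_{I\text{ light}}\int_0^1\bigl(h_{a,I,u}(y_a')-h_{a,I,u}(y_a)\bigr)^2du .
\]
For each clause at most two cells contribute. Consider one of them, lying on side $j$, and put $\tau=\tau_j^{\widetilde\pi}$ and $\Phi_j=\Phi_j^{\widetilde\pi}$.

If $I$ lies to the left of $\tau$, the integrand is at most $\wt(I)^2\le\wt(I)\le H_j(\tau)+\zeta$, by Lemma~\ref{lem:grid}(b). If $I=[s,t]$ lies to the right of $\tau$, then $\Phi_j$ has slope at least $\phi_j'(s)-\phi_j'(\tau)$ on $I$. The tent is $\omega(I)$-Lipschitz, vanishes off $I$, and is at most $1/4$. By Lemma~\ref{lem:grid}(c), its increment is at most $\min\{1/4,\ 3|\Phi_j(x')-\Phi_j(x)|+2P\zeta\}$. Altogether,
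\begin{equation}\label{eq:channel}
\KL(\mathsf K_{x'}\|\mathsf K_x)\le\frac Cm\Bigl(\sum_j\min\{1,(\Phi_j(x')-\Phi_j(x))^2\}+\sum_jH_j(\tau_j^{\widetilde\pi})+P^{-4}\Bigr).
\end{equation}

\emph{Conclusion.}
Resampling from \eqref{eq:post} maps $\nu\mathsf K$ to $\nu'$ and $\widetilde\pi\mathsf K$ to $\widetilde\pi$. By data processing and joint convexity of relative entropy, every coupling of $X'\sim\nu$ and $X\sim\widetilde\pi$ satisfies
\[
\KL(\nu'\|\widetilde\pi)\le\KL(\nu\mathsf K\|\widetilde\pi\mathsf K)\le\E\,\KL(\mathsf K_{X'}\|\mathsf K_X).
\]
In \eqref{eq:channel}, bound the first sum by Theorem~\ref{thm:transport} with $Q=P^4$, and the second by Lemma~\ref{lem:anchor}. With the first inequality of \eqref{eq:compare}, this gives
\[
\KL(\nu'\|\widetilde\pi)\le\frac{C\ell^4}m\,(K+P^{-4})\le\frac14(K+P^{-4})
\]
once $C_{**}$ is large enough. The second inequality of \eqref{eq:compare} completes the proof.
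\end{proof}

\subsection{Proof of the main sampler}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
First consider Algorithm~\ref{alg:main} with exact points $z(a,I,u)$ and without the early stop. Conditioned on the batches discarded in the first $i$ rounds, the remaining particles are independent with a common law $\nu_i$. By Hoeffding's inequality, the medians of the next batch are balanced for $\nu_i$ except with probability at most $2nP^{-4}$. So all rounds are balanced except with probability at most $\varepsilon/4$.

Initially, $\KL(\nu_0\|\pi)\le\max_\Omega f-\min_\Omega f\le P^3$. If all rounds are balanced, Proposition~\ref{prop:step} gives $\KL(\nu_T\|\pi)\le2^{-T}P^3+CP^{-4}\le CP^{-4}$. By Pinsker's inequality, $\nu_T$ is then within $\varepsilon/4$ of $\pi$ in TV distance.

Now compare with the algorithm as written. There are $O(\ell^3)$ resampling steps in total, each involving $O(n\ell^2)$ cells. A given cell triggers the early stop with probability at most $e^{-m}$. Bisection changes each tent by at most $P^{-18}$. This changes each acceptance probability, and the logarithm of each factor in \eqref{eq:post}, by at most $P^{-18}$. There are $O(n\ell^9)$ candidates overall, so the two versions can be coupled to agree except with probability $\varepsilon/4$. Together with the restriction to $\Omega$, the total error is at most $\varepsilon$.

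Each candidate costs $O(\ell)$ queries, and all grids together cost $O(n\ell^4)$. The total is $O(n\ell^{10})$.
\end{proof}

\subsection{Tight bounds in the local query model}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
\emph{Upper bound.} We have $\sum_a|S_a|\le\Delta d$. A quadratic clause is determined up to a constant by $|S_a|+1$ gradient queries. Let $g$ be the sum of these clauses. For a ridge clause, query the gradient at $\pm P\sqrt d\,e_i$ for $i\in S_a$, in the normalized coordinates. Any nonzero answer is parallel to $v_a$. If all answers vanish, the clause is constant on $\Omega$ and can be dropped. After these $O(\Delta d)$ queries, Theorem~\ref{thm:main} applies with $n\le\Delta d$.

\emph{Lower bound.} Let $k=\lfloor\Delta/2\rfloor$. Deciding whether a string in $\{0,1\}^\Delta$ has weight $k$ or $k+1$ takes $\Omega(\Delta)$ quantum queries \cite{NW99}. Take $d$ such strings $z_1,\dots,z_d$ and a large constant $A$. Give coordinate $i$ the $\Delta$ clauses
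\[
\psi_{i,l}(x_i)=\frac12\Bigl(Az_{il}+\frac{1-Ak}\Delta\Bigr)x_i^2,\qquad l=1,\dots,\Delta .
\]
A local query can be simulated with two queries to the bits. The target is a centered product Gaussian, in which coordinate $i$ has precision $1$ or $1+A$ according to the weight of $z_i$. Put $\kappa_0=1+A$.

For large $A$, the test $|x_i|\le A^{-1/4}$ identifies the weight of $z_i$ with error at most $10^{-3}$. By Markov's inequality, a sample with TV error $1/3$ gives at most $d/100$ wrong answers with probability at least $1/2$. There are at most $2^{0.09d}$ subsets of $[d]$ of size at most $d/100$. Flipping the answers on a uniformly random such subset solves all $d$ instances with probability at least $2^{-1-0.09d}\ge2^{-d/10}$.

By the strong direct product theorem \cite[Theorem 1.1]{LR13}, for $\delta\in[2/3,1]$, solving $d$ instances with probability $\delta^{d/2}$ takes at least $d\ln(3\delta/2)/8000$ times the quantum query complexity of one instance at error $1/4$. With $\delta=2^{-1/5}$, this is $\Omega(\Delta d)$.
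\end{proof}

The same argument shows that Theorem~\ref{thm:main} itself is optimal up to logarithms, even among quantum algorithms. Use the $n=\Delta d$ linear ridge clauses $Az_{il}x_i$ and $g(x)=\|x\|^2/2-Ak\sum_ix_i$. Then $\kappa=1$, $\rho\le A\sqrt d$, and coordinate $i$ has mean $0$ or $-A$, so $\Omega(n)$ queries are needed.

\end{document}
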